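\documentclass[reqno,oneside,letterpaper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\piC}{\pi^{(C)}}
\newcommand{\tvd}[2]{\|#1-#2\|_{\mathrm{TV}}}

\title{Drift and Hitting Times without Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The ``drift-and-hit'' theorem of Anderson, Duanmu, Smith and Yang deduces
geometric ergodicity from a drift condition and a hitting condition for a
``dominated'' chain. We show that the theorem is false as stated, even for
reversible aperiodic chains, and give a short, self-contained proof of a
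corrected version. The correction is one inequality comparing the two chains.
This inequality is also necessary for a bound of the form those authors
derive, and we verify it for the lazy samplers in their applications.
\end{abstract}

\maketitle

\section{Introduction}

Most convergence bounds for Markov chain Monte Carlo on unbounded spaces
combine a drift condition, which returns the chain to a set $C$, with a
minorization condition, which makes it forget its starting point there
\cite{Ros95}. Anderson, Duanmu, Smith and Yang \cite[Thm.~2.7]{ADSY19}
proposed trading the second ingredient for a bound on the hitting times of an
auxiliary chain that lives on $C$. This note looks for the simplest proof of
their result.

The printed statement \textbf{cannot} be proved, because it is false. Its
hypotheses allow the auxiliary chain to mix by moves that the original chain
has no way to make. Here is what we prove in its place:

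\begin{enumerate}
\item The conclusion holds, with explicit constants, if one comparison
inequality is added to the hypotheses. The proof adds two linear inequalities
and quotes no ergodic theorem.
\item The comparison inequality holds for every dominated chain when $C$ is
large enough in terms of the hitting time. For lazy chains, it holds with no
enlargement of $C$ for the trace, the Metropolis--Hastings restriction and,
under a positivity condition, the Gibbs restriction.
\item The comparison inequality is necessary. Whenever the hypotheses of
\cite{ADSY19} hold and a bound of the form derived there is true, our theorem
applies.
\end{enumerate}

We now fix notation. Let $g$ be a transition kernel on $\cX$ with stationary
distribution $\pi$. Write $g^t$ for its $t$-step kernel and
$g_L=\frac12(I+g)$ for its lazy version. All sets and functions are
measurable. For a signed measure $\mu$ we put $\|\mu\|=|\mu|(\cX)$, so that
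$\tvd{\nu}{\nu'}=\frac12\|\nu-\nu'\|$ for probability measures $\nu,\nu'$.

The \emph{drift condition} asks for $V:\cX\to[0,\infty)$, $0\le\lambda<1$ and
$0\le b<\infty$ with
\begin{equation}\label{drift}
gV\le\lambda V+b.
\end{equation}
We write $B=b/(1-\lambda)$ throughout. The goal is to find a finite function
$M$ and a constant $0<\rho\le1$ with
\begin{equation}\label{goal}
\tvd{g^t(x,\cdot)}{\pi}\le M(x)(1-\rho)^t
\qquad\text{for all }x\in\cX,\ t\ge0.
\end{equation}

\begin{definition}
Let $\tau(A)$ be the first time $t\ge0$ at which the chain is in $A$. The
\emph{maximum hitting time} and the \emph{mixing time} of $g$ are
\begin{align*}
t_H(g,\alpha)&=\sup\{\E_x[\tau(A)] : x\in\cX,\ \pi(A)\ge\alpha\},\\
t_m(g)&=\min\{t\ge0:\textstyle\sup_x\tvd{g^t(x,\cdot)}{\pi}\le\frac14\}.
\end{align*}
\end{definition}

\subsection{Guide to Paper}

Section~\ref{SecMain} contains the corrected theorem and its whole proof.
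Section~\ref{SecApp} treats the standard samplers. Section~\ref{SecEx} gives
the counterexamples and locates the error in the original argument.

\subsection{Previous Work}

The argument in \cite{ADSY19} couples $g$ to the dominated chain and builds
pseudo-minorizing measures on a second sublevel set of $V$. It then quotes a
bound of Roberts and Rosenthal \cite{RR01}, which rests on a further coupling
and a count of joint returns, as in \cite{Ros95}.

The shortest substitutes we know for that last step are the proofs of Harris'
theorem by Hairer and Mattingly \cite{HM11} and by Ca\~nizo and Mischler
\cite{CM21}, and we borrow from both. The tuned weighted norm comes from
\cite{HM11}. The use of two linear inequalities, one for $\|\mu\|$ and one for
$|\mu|(V)$, comes from the alternative proof of \cite[Thm.~3.2]{CM21}, which is
the closest earlier argument. Our simplification is to obtain the first
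inequality directly, by comparing $g^n(x,\cdot)$ with a single measure for all
$x\in\cX$. This removes the coupling of the two chains, the second sublevel
set, the drift condition for the dominated chain, and the passage through a
minorization or local coupling condition.

Comparing a chain with a restriction until it exits a set is a standard device;
see \textit{e.g.} \cite{YR17,Obe26}. Pillai and Smith \cite[Thm.~3]{PiS15}
combine a drift condition with the mixing time of a trace. The equivalence of
mixing and hitting times for finite reversible chains is due to Oliveira
\cite{Oli12} and Peres and Sousi \cite{PS15}. It was extended to Gibbs and
Metropolis--Hastings samplers in \cite{ADS21} by nonstandard analysis. Our
Lemma~\ref{LemHit} is a cruder substitute, in the spirit of the bounds on
mixing at a random time in \cite{Oli12,PS15}. Its use of a median is familiar
from proofs of Cheeger's inequality.

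\section{Geometric Ergodicity from Dominated Chains}\label{SecMain}

We start with the notion of domination used in \cite{ADSY19}.

\begin{definition}[Dominated Chain]
Let $\pi(C)>0$. A transition kernel $h$ on $C$ is \emph{$C$-dominated by $g$}
if $\piC=\pi(\cdot\mid C)$ is stationary for $h$, and $h(x,A)\ge g(x,A)$ for
all $x\in C$ and $A\subset C$.
\end{definition}

One example is the \emph{trace} of $g$ on $C$, which records the successive
visits of the chain to $C$. Two more appear in Section~\ref{SecApp}. The
statement to be corrected is the following.

\begin{claim}[Paraphrase of {\cite[Thm.~2.7]{ADSY19}}]\label{ClaimOrig}
Let $h$ be $C$-dominated by $g$, and suppose that:
\begin{enumerate}
\item $g$ and $h$ satisfy \eqref{drift} with the same $V,\lambda,b$;
\item $H=t_H(h,\alpha)$ is finite for some $0<\alpha<\frac12$;
\item $t_m(h)\le d_a\,t_H(h,a)$ for given constants $d_a$, $0<a<\frac12$;
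\item $C\supset\{V\le r\}$, where $r>\frac{2b+24r'}{1-\lambda}$ and
$r'>\frac{2b}{1-\lambda}$.
\end{enumerate}
Then \eqref{goal} holds with explicit $M$ and $\rho$.
\end{claim}

Domination says that $h$ can make every move that $g$ makes inside $C$. To
pass information from $h$ back to $g$, one needs a weak inequality in the other
direction.

\begin{definition}[Comparison Inequality]
Let $n\ge1$ be an integer and $0<\epsilon\le1$. We say that $g$ \emph{follows}
$h$ with parameters $(n,\epsilon)$ if, for some integer $m\ge t_m(h)$,
\begin{equation}\label{follow}
g^n(x,A)\ge\epsilon\Big(h^m(x,A)-\frac18-\frac{2V(x)}{r}\Big)
\qquad\text{for all }x\in C,\ A\subset C.
\end{equation}
\end{definition}

We can now state the main result. Its proof closes the section.

\begin{theorem}\label{ThmMain}
Let $g$ satisfy \eqref{drift}, and let $C\supset\{V\le r\}$ for some $r>48B$.
Let $h$ be $C$-dominated by $g$, and let $T\ge t_m(h)$ be a positive integer.
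\begin{enumerate}
\item If $g$ follows $h$ with parameters $(n,\epsilon)$, then \eqref{goal}
holds with
\begin{equation}\label{constants}
M(x)=2+\frac{5(V(x)+B)}{(1-\lambda)r},\qquad
\rho=\frac1n\min\Big\{\frac{\epsilon}{12},\frac{1-\lambda^n}{2}\Big\}.
\end{equation}
\item The kernel $g$ follows $h$ in each of these cases:
\begin{enumerate}
\item $r\ge8bT$. The parameters are $(T,1)$.
\item $g\ge\kappa h$ on $C$ for some $0<\kappa\le1$. The parameters are
$(T,\kappa^T)$.
\item $h$ is the trace of $g$, and $g\ge\theta I$ for some
$0<\theta\le\frac12$. The parameters are $(2T,\theta^{2T})$.
\end{enumerate}
\item Conversely, if \eqref{goal} holds with some $M$ that is bounded on
$\{V\le r\}$, then $g$ follows $h$ with parameters $(n,1)$ for some $n$.
\end{enumerate}
\end{theorem}

The hypotheses of Claim~\ref{ClaimOrig} give $r>50B$, so they imply the
standing hypotheses of Theorem~\ref{ThmMain} with
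\[
T=\lfloor d_\alpha H\rfloor+1.
\]
The prefactor derived in \cite{ADSY19} is $M=2+B+V$, which is bounded on
$\{V\le r\}$. Parts (1) and (3) therefore identify exactly when
Claim~\ref{ClaimOrig} is true with a prefactor of this kind.

For fixed $\lambda$, case (a) gives a rate of order $1/T$, and
Example~\ref{ExSlow} shows that its condition on $r$ is sharp up to a constant
factor. Cases (b) and (c) ask nothing more of $r$, but the rates we obtain there
are exponentially small in $T$. The list of constants in
\cite[Thm.~2.7]{ADSY19} omits $H$. A slowly moving two-state chain with $V=0$
shows that any formula for $\rho$ must involve it.

The proof uses three standard consequences of drift.

\begin{lemma}\label{LemDrift}
Under the standing hypotheses of Theorem~\ref{ThmMain},
\[
g^tV\le\lambda^tV+(1-\lambda^t)B,\qquad \pi(V)\le B,\qquad
\pi(C^c)\le\tfrac1{48}.
\]
\end{lemma}

\begin{proof}
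Iterating \eqref{drift} gives the first bound. By stationarity,
$\pi(V\wedge k)\le\pi((\lambda^tV+B)\wedge k)$. Letting $t\to\infty$ and then
$k\to\infty$ gives the second. The third is Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
\textbf{Part (1).} Put $\nu=\epsilon\piC$. For every $x\in\cX$ and
$A\subset\cX$,
\[
\nu(A)-g^n(x,A)\le\epsilon\Big(\frac38+\frac{2V(x)}r\Big).
\]
For $x\in C$ this follows from \eqref{follow} applied to $A\cap C$, since
$m\ge t_m(h)$. For $x\notin C$ the right side exceeds $\epsilon$. Every finite
signed measure $\eta$ satisfies $\|\eta\|=\eta(\cX)+2\sup_A(-\eta(A))$, and so
\[
\|g^n(x,\cdot)-\nu\|\le1-\frac\epsilon4+\frac{4\epsilon}{r}V(x)
\qquad\text{for all }x\in\cX.
\]

Let $\mu$ be a finite signed measure with $\mu(\cX)=0$. Then
$\mu g^n=\int\mu(dx)\,(g^n(x,\cdot)-\nu)$. The last display and
Lemma~\ref{LemDrift} give, respectively,
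\begin{align*}
\|\mu g^n\|&\le\Big(1-\frac\epsilon4\Big)\|\mu\|+\frac{4\epsilon}{r}\,|\mu|(V),\\
|\mu g^n|(V)&\le(1-\lambda^n)B\,\|\mu\|+\lambda^n\,|\mu|(V).
\end{align*}
Set $\beta=\frac{8\epsilon}{(1-\lambda^n)r}$ and
$N(\mu)=\|\mu\|+\beta|\mu|(V)$. Add $\beta$ times the second line to the first.
Since $8B/r\le\frac16$,
\[
N(\mu g^n)\le\Big(1-\frac{\epsilon}{12}\Big)\|\mu\|
+\frac{1+\lambda^n}{2}\,\beta|\mu|(V)\le(1-n\rho)N(\mu).
\]
Iterate from $\mu=\delta_x-\pi$, for which $N(\mu)\le2+\beta(V(x)+B)$. The
distance to $\pi$ does not increase with time, so
\[
\tvd{g^t(x,\cdot)}{\pi}\le
\Big(1+\frac{4(V(x)+B)}{(1-\lambda)r}\Big)(1-n\rho)^{\lfloor t/n\rfloor}.
\]
As $\frac{11}{12}\le1-n\rho\le(1-\rho)^n$, the last factor is at most
$\frac{12}{11}(1-\rho)^t$. This gives \eqref{constants}.

\medskip
\textbf{Part (2).} We check \eqref{follow} with $m=T$. Fix $x\in C$ and
$A\subset C$, and let $\{X_t\}$ have kernel $g$ and start at $x$.

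(a) Let $k$ be the kernel $g$ killed on leaving $C$. Both $g^T$ and $h^T$ are
at least $k^T$, so
\[
h^T(x,A)-g^T(x,A)\le(h^T-k^T)(x,C)=\P_x[\tau(C^c)\le T]\le\frac{V(x)+bT}{r}.
\]
The last step is the maximal inequality for the nonnegative supermartingale
$V(X_t)+b(T-t)$, $0\le t\le T$. Now use $bT/r\le\frac18$.

(b) Iterating the hypothesis gives $g^T(x,A)\ge\kappa^Th^T(x,A)$.

(c) Let $\sigma$ be the time of the $T$-th return to $C$. If $\sigma>2T$, then
$\sum_{t=1}^{2T}V(X_t)>Tr$. By Lemma~\ref{LemDrift} and Markov's inequality,
this has probability at most $2(V(x)+B)/r$. Also $g^t\le\theta^{t-2T}g^{2T}$
for $t\le2T$, and $\sum_{t\ge1}\theta^t\le1$. Hence
\begin{align*}
h^T(x,A)=\P_x[X_\sigma\in A]&\le\sum_{t=1}^{2T}g^t(x,A)+\P_x[\sigma>2T]\\
&\le\theta^{-2T}g^{2T}(x,A)+\frac{2V(x)}r+\frac1{24}.
\end{align*}

\medskip
\textbf{Part (3).} Choose $n\ge1$ so that
$\tvd{g^n(x,\cdot)}{\pi}\le\frac1{24}$ whenever $V(x)\le r$. For $\mu$ of total
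mass zero on $C$, we have
$\|\mu h^T\|=\|\int\mu(dx)(h^T(x,\cdot)-\piC)\|\le\frac12\|\mu\|$. Thus
$\tvd{h^{5T}(x,\cdot)}{\piC}\le\frac1{32}$ for all $x\in C$. Finally,
$\tvd{\piC}{\pi}=\pi(C^c)\le\frac1{48}$. The three errors sum to less than
$\frac18$, which gives \eqref{follow} with $\epsilon=1$ and $m=5T$ when
$V(x)\le r$. When $V(x)>r$, the right side of \eqref{follow} is negative.
\end{proof}

\section{Application to Lazy Gibbs and Metropolis--Hastings Samplers}
\label{SecApp}

The applications in \cite[Sec.~3]{ADSY19} concern the lazy kernel $g_L$ and use
two dominated chains.

\begin{definition}[Restrictions]
For reversible $g$, the \emph{Metropolis--Hastings restriction} rejects every
move out of $C$:
\[
h(x,A)=g(x,A)+g(x,C^c)\,\delta_x(A),\qquad x\in C,\ A\subset C.
\]
A Gibbs sampler has the form $g(x,\cdot)=\frac1d\sum_{j=1}^d\pi_{x,j}$, where
$\pi_{x,j}$ is the conditional law of $\pi$ on the $j$-th coordinate line
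through $x$. Its \emph{Gibbs restriction} is
$h(x,\cdot)=\frac1d\sum_{j=1}^d\pi_{x,j}(\cdot\mid C)$. In this case we put
$\kappa_C=\inf_{x\in C,\,j}\pi_{x,j}(C)$.
\end{definition}

In \cite{ADSY19}, the mixing times of these chains are bounded by quoting
\cite{ADS21}. If one accepts $H^2$ in place of $H$, a few lines suffice, with no
reversibility or continuity.

\begin{lemma}\label{LemHit}
Let $h$ be a kernel on $C$ with stationary distribution $\piC$, and let
$H=t_H(h,\alpha)<\infty$ for some $0<\alpha\le\frac12$. Then
$t_m(h_L)\le T$, where $T=\lfloor64H^2\rfloor+1$.
\end{lemma}

\begin{proof}
Fix $A\subset C$ and put $u(x)=h_L^T(x,A)=\sum_kp_k\,h^k(x,A)$, where
$p_k=2^{-T}\binom Tk$. Then
\[
(hu-u)(x)=\sum_k(p_{k-1}-p_k)\,h^k(x,A).
\]
Since $p_k$ is unimodal, the positive coefficients sum to $\max_kp_k$ and the
negative ones to $-\max_kp_k$. So $|hu-u|\le\max_kp_k\le T^{-1/2}$. If
$\{Y_t\}$ has kernel $h$ and $\tau$ is a stopping time with $\E_x[\tau]\le H$,
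optional stopping gives
\[
|u(x)-\E_x[u(Y_\tau)]|\le HT^{-1/2}\le\tfrac18.
\]
Let $c$ be a median of $u$ under $\piC$. Taking $\tau$ to be the hitting time
of $\{u\le c\}$, and then of $\{u\ge c\}$, shows that $|u-c|\le\frac18$
everywhere. As $\piC(u)=\piC(A)$, it follows that $|u-\piC(A)|\le\frac14$.
\end{proof}

\begin{theorem}\label{ThmApp}
Let $g$ satisfy \eqref{drift}, and let $C\supset\{V\le r\}$ for some $r>48B$.
Let $h$ be the Metropolis--Hastings restriction, the Gibbs restriction with
$\kappa_C>0$, or the trace. Suppose that $H=t_H(h,\alpha)<\infty$ for some
$0<\alpha\le\frac12$, and put $T=\lfloor64H^2\rfloor+1$.

Then $g_L$ satisfies \eqref{goal}. The constants are those of
\eqref{constants}, with the same $B$, with $\frac{1+\lambda}2$ in place of
$\lambda$, and with $(n,\epsilon)$ equal to $(T,2^{-T})$, $(T,\kappa_C^T)$ or
$(2T,4^{-T})$ respectively.
\end{theorem}

\begin{proof}
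The kernel $g_L$ satisfies \eqref{drift} with constants $\frac{1+\lambda}2$ and
$\frac b2$, which leave $B$ unchanged. The kernel $h_L$ is $C$-dominated by
$g_L$, and $t_m(h_L)\le T$ by Lemma~\ref{LemHit}. We apply
Theorem~\ref{ThmMain} to this pair.

For the Metropolis--Hastings restriction, $h\le g+I$ gives
$g_L\ge\frac12h_L$. For the Gibbs restriction, $g\ge\kappa_Ch$ gives
$g_L\ge\kappa_Ch_L$. Both fall under case (b). If $h$ is the trace of $g$, then
$h_L$ is the trace of $g_L$, because pausing outside $C$ does not change the
point of return. This is case (c) with $\theta=\frac12$.
\end{proof}

The condition $\kappa_C>0$ holds when $C$ is compact and both $\pi$ and $\piC$
satisfy \cite[Assumption~1]{ADSY19}, that is, have continuous densities on
$[0,1]^d$ with positive integrals along coordinate lines. Indeed,
$\pi_{x,j}(C)$ is then at least $\pi(C)$ times the ratio of the two line
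integrals, which is a positive continuous function of $x$. So
Theorem~\ref{ThmApp} recovers the geometric ergodicity asserted in that setting
by \cite[Thm.~3.5]{ADSY19}, as well as its Metropolis--Hastings analogue.

\section{Comparison to the Original Statement and Counterexamples}
\label{SecEx}

Claim~\ref{ClaimOrig} fails for two separate reasons. First, a dominated chain
may use each attempted exit from $C$ to restart from equilibrium.

\begin{example}[Polynomial Convergence]\label{ExSlow}
Let $w(i)=\frac1{i(i+1)}$ for $i\ge1$, and let $q$ be the nearest-neighbour
Metropolis chain with target $w$. Fix $0<p\le\frac1{100}$. On
$\cX=\{1,2,\dots\}\times\{0,1\}$, let $g$ move the first coordinate by $q$ and
independently redraw the second from $\mathrm{Bernoulli}(p)$. This chain is
irreducible, aperiodic and reversible, with
$\pi=w\otimes\mathrm{Bernoulli}(p)$.

Put $V(i,s)=s/p$. Then $gV=1$, so \eqref{drift} holds with $\lambda=0$ and
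$b=1$. Take $r'=3$ and $r=\frac3{4p}\ge75$. Hypothesis (4) of
Claim~\ref{ClaimOrig} holds with $C=\{V\le r\}=\{s=0\}$. Identify $C$ with
$\{1,2,\dots\}$ and define
\[
h(i,j)=(1-p)\,q(i,j)+p\,w(j).
\]
This kernel is $C$-dominated by $g$, and $hV=0$, which gives hypothesis (1).

At each step, $h$ restarts from $w$ with probability $p$. Hence
$t_m(h)\le\lceil p^{-1}\log4\rceil\le2/p$ and $t_H(h,a)\le1/(ap)$. To reach the
state $1$ from $i$, the chain needs a restart or at least $i-1$ steps. Since
$w(1)=\frac12$, letting $i\to\infty$ gives $t_H(h,a)\ge1/p$ for all
$a<\frac12$. So hypotheses (2) and (3) hold, with $d_a=2$.

However, after $t$ steps of $g$ from $(1,0)$, the first coordinate is at most
$t+1$. Therefore
\[
\tvd{g^t((1,0),\cdot)}{\pi}\ge\sum_{i\ge t+2}w(i)=\frac1{t+2},
\]
and \eqref{goal} fails for every choice of $M$ and $\rho$. The same lower bound
holds for $g_L$. With $T=t_m(h)$ we have $r\ge\frac38bT$, so the constant $8$
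in case (a) of Theorem~\ref{ThmMain} cannot be lowered to $\frac38$.
\end{example}

Second, even the standard restrictions can hide periodicity. This is why case
(c) of Theorem~\ref{ThmMain} has a holding probability and why
Theorem~\ref{ThmApp} concerns $g_L$.

\begin{example}[No Convergence]
On $\cX=\{0,1,2\}$, let $g(0,1)=g(2,1)=1$, $g(1,0)=0.99$ and $g(1,2)=0.01$.
Take $V=100\cdot\mathbf 1_{\{2\}}$, $\lambda=0$, $b=1$, $r'=3$, $r=75$ and
$C=\{0,1\}$. The trace and the Metropolis--Hastings restriction coincide:
\[
h(0,1)=1,\qquad h(1,0)=0.99,\qquad h(1,1)=0.01.
\]
This kernel is irreducible and aperiodic, with $hV=0$ and
$1\le t_H(h,a)<\infty$ for $0<a<\frac12$. All hypotheses of
Claim~\ref{ClaimOrig} hold with $d_a=t_m(h)$. But $g$ has period $2$, so
$\tvd{g^t(x,\cdot)}{\pi}\ge\frac12$ for all $x$ and $t$.
\end{example}

The error in \cite{ADSY19} is in the proof of Theorem~2.8 there. The
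probability of leaving $C$ before $h$ mixes is bounded by $\frac1{12}$, however
long the mixing takes. That estimate in effect applies Markov's inequality to
$V(X_t)-B$, which can be negative. In Example~\ref{ExSlow}, the probability of
leaving $C$ by time $t$ is $1-(1-p)^t$, which tends to $1$. The valid estimate
is the one in the proof of case (a), and its term $bT/r$ cannot be dropped.

\begin{thebibliography}{ADSY19}

\bibitem[ADS21]{ADS21}
R.~M. Anderson, H.~Duanmu and A.~Smith.
Mixing and hitting times for Gibbs samplers and other non-Feller processes.
\emph{Illinois J. Math.} 65 (2021), 547--577.

\bibitem[ADSY19]{ADSY19}
R.~M. Anderson, H.~Duanmu, A.~Smith and J.~Yang.
Drift, minorization, and hitting times. arXiv:1910.05904.

\bibitem[CM21]{CM21}
J.~A. Ca\~nizo and S.~Mischler.
Harris-type results on geometric and subgeometric convergence to equilibrium
for stochastic semigroups. arXiv:2110.09650.

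\bibitem[HM11]{HM11}
M.~Hairer and J.~C. Mattingly.
Yet another look at Harris' ergodic theorem for Markov chains.
In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI},
Birkh\"auser, 2011. arXiv:0810.2777.

\bibitem[Obe26]{Obe26}
S.~Oberd\"orster.
Local geometric mixing via Dobrushin contraction with applications to Diffusion
Path Monte Carlo and the Proximal Sampler. arXiv:2609.28338.

\bibitem[Oli12]{Oli12}
R.~I. Oliveira.
Mixing and hitting times for finite Markov chains.
\emph{Electron. J. Probab.} 17 (2012), no.~70, 1--12.

\bibitem[PS15]{PS15}
Y.~Peres and P.~Sousi.
Mixing times are hitting times of large sets.
\emph{J. Theoret. Probab.} 28 (2015), 488--519.

\bibitem[PiS15]{PiS15}
N.~S. Pillai and A.~Smith.
Elementary bounds on mixing times for decomposable Markov chains.
arXiv:1507.04028.

\bibitem[RR01]{RR01}
G.~O. Roberts and J.~S. Rosenthal.
Small and pseudo-small sets for Markov chains.
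\emph{Stoch. Models} 17 (2001), 121--145.

\bibitem[Ros95]{Ros95}
J.~S. Rosenthal.
Minorization conditions and convergence rates for Markov chain Monte Carlo.
\emph{J. Amer. Statist. Assoc.} 90 (1995), 558--566.

\bibitem[YR17]{YR17}
J.~Yang and J.~S. Rosenthal.
Complexity results for MCMC derived from quantitative bounds.
arXiv:1708.00829.

\end{thebibliography}

\end{document}
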